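# The Limits of Monotone Maintenance in the Space-Efficient Core of Vadalog

Claude

*Autonomous unpublished manuscript*

## Abstract

Piece-wise linear warded tuple-generating dependencies form the space-efficient core of the Vadalog system: query answering under them reduces to graph reachability. Reachability can be kept up to date without recursion, and Berger, Gottlob, Pieris and Sallinger asked whether the same holds for the core. We give a negative answer for *monotone* maintenance, where update rules are negation-free and stored facts are never retracted, as in an incremental chase.

We exhibit a linear Datalog query with two rules whose monotone maintenance at polynomial cost needs $\Omega(\log n/(\log\log n)^2)$ rounds of rule applications per inserted fact, for infinitely many domain sizes $n$. Recomputation from scratch takes $O(\log n)$ rounds. The bound is unconditional. It allows auxiliary relations of any arity, arbitrary preprocessing, built-in order and arithmetic, value invention, and monotone threshold aggregates. We further show that, with constantly many rounds, the worst-case cost of monotone maintenance for this query is $n^{(\log n)^{\Theta(1)}}$. We finally classify reachability over self-join-free conjunctive views: either three rounds suffice, or the lower bound applies. The question for unrestricted first-order updates remains open.

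## 1 Introduction

Knowledge graphs grow continually, and the facts that a reasoner derives from them must grow along. A rule-based system usually handles a new fact by resuming its computation: it applies its rules in rounds until nothing more can be derived. The rule applications within a round can run in parallel, while the rounds must follow one another. We study how far the number of rounds can be reduced by choosing better rules and storing more data.

### 1.1 The Space-Efficient Core

The Vadalog system is based on warded sets of tuple-generating dependencies (TGDs). Berger, Gottlob, Pieris and Sallinger [3] showed that restricting them to piece-wise linear recursion lowers the data complexity of query answering from PTime to NLogSpace. Query answering then reduces to reachability in directed graphs.

Reachability is easy to maintain. If the reflexive-transitive closure $T$ is stored and an edge $(a,b)$ is inserted, then one round of the rule

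$$T(x,a),\ T(b,y)\ \to\ T(x,y)$$

restores it. Dong, Su and Topor [7] extended this to regular chain queries. Even with deletions, reachability belongs to Dyn-FO [4], the class of queries that can be maintained by first-order updates [16].

### 1.2 Research Challenges

The paper [3] ends by asking whether its formalism, or relevant subclasses of it, also lie in Dyn-FO. We consider this question for the kind of update that a TGD engine performs, one that tests for the presence of facts and adds new ones.

*Can every piece-wise linear warded query be maintained under insertions by monotone updates, at polynomial cost, with a constant number of rounds?*

Two obstacles stand in the way of a negative answer.

First, the stored data can be very rich. The lower bounds in dynamic descriptive complexity that we know of for single-fact or definable changes restrict the arity of the auxiliary relations [2, 6, 20], forbid quantifiers [9, 15, 21], or require the initial auxiliary data to respect the symmetries of the database [11]. None of them covers updates by non-recursive Datalog over an ordered domain with auxiliary relations of arbitrary arity.

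Second, known lower bounds for monotone circuits do not apply. During $k$ insertions an algorithm performs at least $k$ rounds. A useful depth bound must therefore exceed the number of ones in the inputs that have to be accepted. The classical bound for reachability [12] is far below that number. The recent *supercritical* trade-offs [5, 10] give depth beyond the number of all input variables. This cannot happen for reachability in a graph of size $n$ when circuits of size polynomial in $n$ are allowed: depth $O(\log n)$ suffices, and a monotone function of $O(\log n)$ variables has a monotone DNF of polynomial size.

This leads to three questions:

1. How many rounds does monotone maintenance need at polynomial cost?
2. What is the cost of insisting on constantly many rounds?
3. Which rules are responsible for the difficulty?

### 1.3 Summary of Contributions

Our lower bounds concern the query $Q_{\mathrm{col}}$, given by the rules

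$$\mathrm{Start}(x)\to\mathrm{Reach}(x),\qquad \mathrm{Reach}(x),\ \mathrm{Edge}(x,z,y),\ \mathrm{On}(z)\to\mathrm{Reach}(y)$$

and the conjunctive query $\exists x\,(\mathrm{Reach}(x)\wedge\mathrm{Goal}(x))$. It asks for a path along edges whose colours are switched on. In a knowledge graph, Edge holds the triples and On lists the properties that may be followed. The query is a variant of coloured reachability [14, 16]. Below, $n$ is the number of constants in the database, and lower bounds hold for infinitely many $n$.

1. Monotone maintenance of $Q_{\mathrm{col}}$ at polynomial cost needs $\Omega(\log n/(\log\log n)^2)$ rounds per insertion. This holds even if positive answers are required only during the first constantly many insertions. Every piece-wise linear warded query can be recomputed in $O(\log n)$ rounds, so stored data saves at most a factor of $O((\log\log n)^2)$ on this bound.

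2. Monotone maintenance of $Q_{\mathrm{col}}$ with constantly many rounds has cost at least $n^{(\log n)^{1/4}}$. Cost $n^{O(\log n)}$ suffices for every piece-wise linear warded query.

3. For reachability over a self-join-free conjunctive view, a simple syntactic test decides whether three monotone rounds suffice at polynomial cost or the lower bound of item 1 applies.

These results do not exclude membership in Dyn-FO. They show that a Dyn-FO program for the core must negate changing data or retract stored facts, even when the database only grows.

The proof uses Razborov's method of approximations [17] with robust sunflowers and spread families [1, 19], in a form familiar from lifting theorems [8, 13]. Lemmas 4.5 and 4.6 are versions of standard tools from that work. The idea of reusing a small pool of variables goes back to hardness condensation [18]. The new ingredient is a family of reachability instances that forces almost logarithmic depth although the inputs to be accepted have constantly many ones.

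**Roadmap.** Section 2 fixes notation, and Section 3 defines monotone maintenance. Section 4 proves the lower bounds and Section 5 the upper bounds. Section 6 contains the classification, and Section 7 lists open problems.

## 2 Preliminaries

**Basics.** We write $[p]$ for $\{1,\dots,p\}$. Logarithms are to base two. A database $D$ is a finite set of facts, and $\mathrm{dom}(D)$ is its set of constants. Throughout, $n=|\mathrm{dom}(D)|\ge2$.

**Queries.** A *query* is a pair $Q=(\Sigma,q)$ of a set of TGDs and a Boolean conjunctive query (CQ). It is evaluated on databases $D$ over the extensional predicates of $\Sigma$, and it *holds* in $D$ if $D\cup\Sigma$ entails $q$.

The set $\Sigma$ is *piece-wise linear* if no rule body has two atoms whose predicates are mutually recursive with a head predicate. We call $Q$ a *core query* if $\Sigma$ is warded and piece-wise linear. We need only two facts about wardedness. Every Datalog program is warded, so $Q_{\mathrm{col}}$ is a core query. The second fact is used only for the upper bounds.

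**Proposition 2.1** ([3, Section 6]). *Every core query is equivalent to a piece-wise linear Datalog query.*

**Monotone Circuits.** A *threshold condition* consists of a finite set of objects, a non-negative real weight for each of them, and a real threshold $\theta$. A set *satisfies* the condition if the objects in it have total weight at least $\theta$. Conjunctions, disjunctions and constants are special cases.

A *circuit* is an acyclic network of input gates and threshold gates of unbounded fan-in. A threshold gate is true if the set of its true children satisfies its condition. All circuits in this paper are thus monotone. The *size* is the number of gates. Input gates have *depth* zero. The depth of a threshold gate is one more than the largest depth of a child, and is one if it has no children. The depth of a circuit is the largest depth of a gate.

## 3 Monotone Maintenance

**An Intuitive Description.** An algorithm may inspect the initial database for as long as it likes. It then chooses the data to store and the rules to apply for each possible insertion. From then on it only adds data, and its rules cannot test that something is absent. We work with ground rules over abstract *tokens*, which may stand for facts of any arity over constants, numbers or nulls.

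**The Formal Definition.** A *rule* consists of a threshold condition on tokens and a head token. It *fires* in a set $S$ of tokens if $S$ satisfies its condition. *Applying* a set of rules to $S$ simultaneously adds the heads of all those that fire in $S$.

**Definition 3.1 (Monotone Scheme).** Let $Q$ be a query, $D$ a database, and $U$ a finite set of facts not in $D$. An *$r$-round scheme* for $(Q,D,U)$ consists of

- a finite set $S_0$ of tokens, called the initial state,
- a distinguished token $\mathsf{ans}$, and
- for each $f\in U$, possibly infinite sets of rules $\Pi_{f,1},\dots,\Pi_{f,r}$.

Inserting $f$ turns a state $S$ into the state $T_f(S)$ obtained by applying $\Pi_{f,1},\dots,\Pi_{f,r}$ in this order. A *run* starts in $S_0$ and inserts distinct facts $f_1,\dots,f_j\in U$, where $j\ge0$. It *accepts* if its last state contains $\mathsf{ans}$, and it is *positive* if $Q$ holds in $D\cup\{f_1,\dots,f_j\}$.

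The scheme is *sound* if all accepting runs are positive. It is *$k$-complete* if all positive runs with at most $k$ insertions accept. It is *correct* if it is sound and $k$-complete for all $k$. Its *cost* is $|S_0|$ plus the largest total number of firings in a run. ∎

We say that $Q$ is *monotonically maintainable in $r(n)$ rounds* if, for some $c$, every database $D$ has a correct $r(n)$-round scheme of cost at most $n^c$, where $U$ consists of all extensional facts over $\mathrm{dom}(D)$ that are not in $D$. Runs have polynomial length, so polynomial cost amounts to a polynomial initial state and polynomially many firings per insertion. The scheme need not be computable from $D$.

**Key Examples.** The definition covers the following methods.

1. *Positive first-order updates.* Suppose that each auxiliary relation $P$ is updated to $P\vee\varphi_P$, where the relations that can change occur only positively in $\varphi_P$. Both quantifiers, arbitrary static relations and arbitrary initialization are allowed. Take a token for each fact, and for each ground subformula tagged with the inserted fact. Evaluating one nesting level per round gives a scheme with constantly many rounds and polynomial cost.

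2. *The incremental chase.* Take the ground instances of any fixed set of Skolemized TGDs, and let $S_0$ be any precomputed instance. A round is a parallel chase step. The cost is polynomial whenever the instance size and the number of rounds are. The TGDs need not be warded or piece-wise linear, and need not be those of $Q$.

3. *Monotone aggregates.* A rule may require that a count, or a sum of fixed non-negative weights, reaches a bound.

## 4 Limiting the Rounds

The main result of the paper follows.

**Theorem 4.1.** *The following statements hold.*

1. *For every integer $c\ge1$ there are $k$ and $\varepsilon>0$ with the following property. For infinitely many $n$ there are a database $D$ with $n$ constants and a set $U$ of On-facts over $\mathrm{dom}(D)$ such that every sound and $k$-complete scheme for $(Q_{\mathrm{col}},D,U)$ of cost at most $n^c$ has at least $\varepsilon\log n/(\log\log n)^2$ rounds.*

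2. *For every $r$, and infinitely many $n$, there are a database $D$ with $n$ constants and a set $U$ of On-facts over $\mathrm{dom}(D)$ such that every correct $r$-round scheme for $(Q_{\mathrm{col}},D,U)$ has cost at least $n^{(\log n)^{1/4}}$.*

We first construct the databases. We then prove a size-depth trade-off for circuits, and finally turn schemes into circuits.

### 4.1 The Hard Databases

The inserted colours will jointly describe an assignment of values to $p$ blocks. Informally, a gate of a small circuit can keep track of only a fraction of the blocks, so a path through the circuit sees a sequence of sets of blocks. Our graph has one stage for every such sequence. That stage inspects a few blocks that never appear together in the sequence.

**Parameters.** Fix integers $b\ge1$ and $w\ge2$, and put

$$p=8bw,\qquad k=\binom{8b}{2},\qquad R=2^w-1,\qquad M=2^{p2^w},\qquad m=M^4.$$

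The elements of $[p]$ are *blocks*. We split them into $8b$ *groups* of $w$ blocks each. A *point* is a pair $(\alpha,i)\in[p]\times[m]$, and $\alpha$ is its block. An *assignment* is a set $a$ of points with distinct blocks, and $\mathrm{bl}(a)$ is the set of these blocks. Let $X$ be the set of the $m^p$ assignments that use all blocks.

**Histories.** A *history* is a sequence of at most $R$ subsets of $[p]$, each of size at most $p/2$. Let $\Lambda$ be the set of non-empty histories. Then $|\Lambda|\le 2^{p(R+1)}=M$.

List the histories of length exactly $R$ in lexicographic order as $H_1,\dots,H_L$. For a history $h$, the set

$$\mathrm{int}(h)=\{j\in[L] : h\text{ is a prefix of }H_j\}$$

is a non-empty interval. If $h$ is a prefix of $h'$, then $\mathrm{int}(h')\subseteq\mathrm{int}(h)$.

For each $j\in[L]$, fix a non-empty set $I_j$ of at most $w$ blocks such that

$$I_j\text{ is contained in none of the }R\text{ sets of }H_j.\tag{1}$$

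Such a set exists. Indeed, $w$ independent random blocks all fall into a given set of $H_j$ with probability at most $2^{-w}$, and $R<2^w$.

**The Database $D$.** A *colour* is an assignment whose blocks form the union of two distinct groups. The colours fall into $k$ classes $Z_1,\dots,Z_k$, one for each pair of groups. There is also a special edge colour $*$, which belongs to no class.

The nodes are the triples $(j,i,a)$ with $1\le j<L$, $0\le i\le k$ and $\mathrm{bl}(a)=I_j\cup I_{j+1}$. The database contains:

- an edge of colour $z$ from $(j,i-1,a)$ to $(j,i,a)$, for each $z\in Z_i$ that agrees with $a$ on their common blocks;
- an edge of colour $*$ from $(j,k,a)$ to $(j+1,0,a')$, whenever $a$ and $a'$ agree on $I_{j+1}$;
- Start-facts for all nodes $(1,0,a)$, and Goal-facts for all nodes $(L-1,k,a)$;
- the fact $\mathrm{On}(*)$.

Let $Z=Z_1\cup\dots\cup Z_k$ and $U=\{\mathrm{On}(z):z\in Z\}$. For $O\subseteq Z$, write $D[O]$ for $D\cup\{\mathrm{On}(z):z\in O\}$. There are $km^{2w}$ colours in $Z$, each of which occurs on an edge, and there are at most $M(k+1)m^{2w}$ nodes. Hence $m^{2w}\le n\le m^{3w}$. Since $\log m=32bw2^w$, this gives

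$$2^w\ \le\ \log n\ \le\ 96\,b\,w^2\,2^w.\tag{2}$$

**Positive Inputs.** For $\xi\in X$, let $O_\xi$ be the set of colours contained in $\xi$. It has exactly one colour from each class.

**Negative Inputs.** A *labelling* $\eta$ maps every point to an element of $\Lambda$. An assignment $a$ is *coherent* under $\eta$ if, for all points $u,v\in a$, possibly equal, with $|\eta(u)|\le|\eta(v)|$,

- $\eta(u)$ is a prefix of $\eta(v)$, and
- the block of $u$ belongs to the last set of $\eta(v)$.

It is *$\ell$-coherent* if, in addition, all its labels have length at most $\ell$. Both properties pass to subsets. Let $O^\eta$ be the set of colours in $Z$ that are coherent under $\eta$.

**Lemma 4.2.** *The query $Q_{\mathrm{col}}$ holds in $D[O_\xi]$ for every $\xi\in X$. It holds in $D[O^\eta]$ for no labelling $\eta$.*

*Proof.* In $D[O_\xi]$, the nodes $(j,i,a)$ with $a\subseteq\xi$ form a path from a Start node to a Goal node.

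Suppose that $D[O^\eta]$ has such a path. Let $a_j$ be the assignment that it uses at stage $j$. Any two points of $a_j$ lie within some pair of groups. The path uses a colour of the corresponding class, and that colour is coherent and contains both points. Hence $a_j$ is coherent.

Consecutive stages agree on the set $I_j$ that they share. So there are assignments $e_1,\dots,e_L$ with $\mathrm{bl}(e_j)=I_j$ and $a_j=e_j\cup e_{j+1}$. Let $h_j$ be the longest label on $e_j$. By coherence, the last set of $h_j$ contains $I_j$. By (1), $h_j$ is not a prefix of $H_j$, that is, $j\notin\mathrm{int}(h_j)$. Moreover, one of $h_j$ and $h_{j+1}$ is a prefix of the other, so their intervals intersect.

We show by induction that all elements of $\mathrm{int}(h_j)$ exceed $j$. This is clear for $j=1$. If it holds for $j$, then the interval $\mathrm{int}(h_{j+1})$ contains a number that is at least $j+1$. It omits $j+1$, so all its elements exceed $j+1$. For $j=L$ this contradicts $\emptyset\ne\mathrm{int}(h_L)\subseteq[L]$. ∎

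Although negative inputs have no path, their coherent assignments can be extended locally at the price of one more step of history.

**Lemma 4.3.** *Let $a$ be $\ell$-coherent under $\eta$, where $\ell<R$. Let $h$ be its longest label, or the empty history if $a=\emptyset$. Let $a'\supseteq a$ be an assignment such that $J=\mathrm{bl}(a')$ has at most $p/2$ elements. If every point of $a'\setminus a$ has the label $hJ$, obtained by appending $J$ to $h$, then $a'$ is $(\ell+1)$-coherent.*

*Proof.* Every label on $a$ is a proper prefix of $hJ$, and every block of $a'$ belongs to $J$. ∎

### 4.2 A Trade-off for Monotone Circuits

Consider circuits with an input gate for each colour in $Z$. Call such a circuit *separating* if it accepts every $O_\xi$ and rejects every $O^\eta$.

**Theorem 4.4.** *Every separating circuit of size less than $m^{bw}$ has depth at least $R$.*

The accepted inputs $O_\xi$ have only $k$ ones, and $k$ does not depend on $w$. For the proof, put

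$$s=p/4=2bw\qquad\text{and}\qquad t=2^{3p}.$$

Since $w\ge2$ and $p\ge16$, we have $8pt\le2^{4p}\le M$.

**Kernels.** An assignment $a$ is a *kernel* of a set $A\subseteq X$ if $|a|\le s$ and there is a non-empty $F\subseteq A$ such that

- every member of $F$ contains $a$, and
- every non-empty set $T$ of points disjoint from $a$ is contained in at most $M^{-2|T|}|F|$ members of $F$.

We call $F$ a *witness* for $a$.

**Lemma 4.5.** *For every $A\subseteq X$, at most $m^{p-bw}$ members of $A$ contain no kernel of $A$.*

*Proof.* Let $Y$ be the set of these members, and assume that it is non-empty. Write $Y_a$ for the members of $Y$ that contain $a$. Choose an inclusion-maximal assignment $a$ with $|Y_a|\ge M^{-2|a|}|Y|$; the empty assignment satisfies this inequality.

By maximality, $Y_a$ satisfies both conditions on a witness for $a$. The members of $Y_a$ contain no kernel, so $|a|>s$. Therefore

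$$|Y|\ \le\ M^{2|a|}\,m^{p-|a|}\ =\ m^{p-|a|/2}\ \le\ m^{p-bw}.\qquad∎$$

A *random labelling* chooses the labels of all points independently and uniformly from $\Lambda$.

**Lemma 4.6.** *Let $F$ be a non-empty finite set. For each $\xi\in F$, let $V_\xi$ be a set of at most $p$ points, and let $h_\xi\in\Lambda$. Suppose that every non-empty set $T$ of points is contained in $V_\xi$ for at most a fraction $(4/M^2)^{|T|}$ of the $\xi\in F$. Then, with probability at least $1-2^{-t}$, a random labelling $\eta$ has the constant value $h_\xi$ on $V_\xi$ for some $\xi\in F$.*

*Proof.* Independently of $\eta$, choose a uniformly random map $\chi$ from the points to $[t]$. Put $\rho=1/(t|\Lambda|)$. For $i\in[t]$, let

$$W_i=\frac1{|F|}\sum_{\xi\in F}\rho^{-|V_\xi|}\cdot\mathbf 1\big[\chi=i\text{ and }\eta=h_\xi\text{ on all of }V_\xi\big].$$

Then $\mathbb E W_i=1$. For independent uniform $\xi,\xi'\in F$ we have

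$$\mathbb E W_i^2\ \le\ \mathbb E_{\xi,\xi'}\,\rho^{-|V_\xi\cap V_{\xi'}|}\ \le\ \mathbb E_\xi\sum_{T\subseteq V_\xi}\Big(\frac4{\rho M^2}\Big)^{|T|}\ \le\ \Big(1+\frac1{2p}\Big)^p<2,$$

because $4/(\rho M^2)\le4t/M\le1/(2p)$. By the Cauchy–Schwarz inequality, $\Pr[W_i=0]\le1/2$.

We can therefore fix $\chi$ so that the numbers $q_i=\Pr_\eta[W_i=0]$ have average at most $1/2$. For fixed $\chi$, the variables $W_i$ depend on the labels of disjoint sets of points. They all vanish with probability $\prod_iq_i$, which is at most $2^{-t}$ by the inequality of arithmetic and geometric means. If some $W_i$ is positive, the required $\xi$ exists. ∎

**Approximating the Gates.** Assume, towards a contradiction, that there is a separating circuit of size less than $m^{bw}$ and depth less than $R$. We define a set $K(g)$ of assignments for each gate $g$, starting from the inputs.

- If $g$ is the input gate of a colour $z$, then $K(g)=\{z\}$.
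- Otherwise, for $\xi\in X$, let $N_g(\xi)$ be the set of children $g'$ such that $\xi$ contains a member of $K(g')$. Let $A_g$ be the set of those $\xi$ for which $N_g(\xi)$ satisfies the condition of $g$. Then $K(g)$ is the set of kernels of $A_g$.

Colours have $2w\le s$ points, so all these assignments have size at most $s$.

Let $g$ be a threshold gate of depth $d$. A labelling *confirms* a child $g'$ of $g$ if some member of $K(g')$ is $(R-d+1)$-coherent. For $a\in K(g)$, the labelling *fails at $(g,a)$* if $a$ is $(R-d)$-coherent but the confirmed children do not satisfy the condition of $g$.

**Lemma 4.7.** *A random labelling fails at a given pair $(g,a)$ with probability at most $2m^{p2^{p+1}}2^{-t}$.*

*Proof.* Condition on the labels of $a$. We may assume that $a$ is $(R-d)$-coherent. Let $h$ be as in Lemma 4.3, and let $F\subseteq A_g$ be a witness for $a$. Write $\omega$ for the total weight of a set of children, and $\theta$ for the threshold of $g$.

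For $\xi\in F$ and $g'\in N_g(\xi)$, fix $e\in K(g')$ with $e\subseteq\xi$, and put $J(\xi,g')=\mathrm{bl}(a\cup e)$. This set has at most $2s=p/2$ elements. For a set $J$ of this form, say that $\eta$ *hits* $(\xi,J)$ if it gives the label $hJ$ to all points of $\xi\setminus a$ whose blocks lie in $J$. By Lemma 4.3, such a labelling confirms every $g'\in N_g(\xi)$ with $J(\xi,g')=J$.

A *test* consists of a set $F'\subseteq F$ with $|F'|\ge|F|/4$, together with one such set $J_\xi$ for each $\xi\in F'$. A labelling *passes* it if it hits some $(\xi,J_\xi)$. A non-empty set $T$ of points disjoint from $a$ lies in at most a fraction $4M^{-2|T|}\le(4/M^2)^{|T|}$ of the members of $F'$. The labels outside $a$ are still independent and uniform. By Lemma 4.6, each fixed test is passed with probability at least $1-2^{-t}$.

It remains to give at most $2m^{p2^{p+1}}$ tests such that a labelling passing all of them does not fail.

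Call a child $g'$ *popular* if it lies in $N_g(\xi)$ for at least a quarter of the $\xi\in F$. These $\xi$, with the sets $J(\xi,g')$, form a test, and passing it confirms $g'$. This gives at most $m^p$ tests. Let $B$ be the set of popular children, and put $\theta'=\theta-\omega(B)$. If $\theta'\le0$, we are done.

Otherwise, let $C$ be any set of unpopular children with $\omega(C)<\theta'$. The average of $\omega(N_g(\xi)\cap C)$ over $F$ is less than $\theta'/4$. So this weight is at most $\theta'/2$ for at least half of the $\xi\in F$. Since $\omega(N_g(\xi))\ge\theta$, each of these $\xi$ satisfies

$$\omega\big(N_g(\xi)\setminus(B\cup C)\big)\ \ge\ \theta'/2.$$

There are at most $2^p$ sets of blocks. Hence we can choose $J_\xi$ so that

$$G_C(\xi)=\{g'\in N_g(\xi)\setminus(B\cup C):J(\xi,g')=J_\xi\}$$

has weight at least $\theta'/2^{p+1}$. These $\xi$ and $J_\xi$ form the *test of $C$*. A labelling that passes it through $\xi$ confirms all of $G_C(\xi)$.

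Start with $C=\emptyset$. While $\omega(C)<\theta'$, take a $\xi$ through which the test of $C$ is passed, and add $G_C(\xi)$ to $C$. If all tests encountered are passed, then after at most $2^{p+1}$ steps the confirmed set $B\cup C$ has weight at least $\theta$.

Every set $C$ whose test can be encountered is determined by a sequence of fewer than $2^{p+1}$ members of $X$. There are at most $m^{p2^{p+1}}$ such sequences. A union bound over these tests and those of the popular children completes the proof. ∎

*Proof of Theorem 4.4.* The circuit has fewer than $m^{bw}$ gates. By Lemma 4.5, there is $\xi\in X$ that contains a member of $K(g)$ for every threshold gate $g$ with $\xi\in A_g$. By induction on the depth, $\xi$ contains a member of $K(g)$ whenever $g$ is true on $O_\xi$. The output gate $g_0$ is true on $O_\xi$, so there is some $a_0\in K(g_0)$.

With probability at least $|\Lambda|^{-s}\ge m^{-p}$, a random labelling gives all points of $a_0$ the history whose only set is $\mathrm{bl}(a_0)$. In that case $a_0$ is $1$-coherent.

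There are at most $m^p(m+1)^p\le m^{3p}$ pairs $(g,a)$. By Lemma 4.7, the probability of failing at one of them is at most $2m^{3p+p2^{p+1}}2^{-t}$. This is less than $m^{-p}$, because $\log m=4p2^w$ and

$$1+(4p+p2^{p+1})\cdot4p2^w\ <\ p^2\,2^{p+w+4}\ \le\ 2^{3p}=t.$$

So there is a labelling $\eta$ that fails nowhere and under which $a_0$ is $1$-coherent.

We claim that a gate $g$ of depth $d$ is true on $O^\eta$ whenever some $a\in K(g)$ is $(R-d)$-coherent. For input gates, this is the definition of $O^\eta$. For a threshold gate, the confirmed children satisfy its condition, since $\eta$ does not fail at $(g,a)$. They have depth at most $d-1$, so they are true by induction. This proves the claim.

The depth of $g_0$ is at most $R-1$, so the claim applies to $g_0$ and $a_0$. Thus the circuit accepts $O^\eta$, a contradiction. ∎

### 4.3 Complexity Analysis

We now pass from schemes to circuits. This step uses both restrictions of the model: $S\subseteq T_f(S)$, and $S\subseteq S'$ implies $T_f(S)\subseteq T_f(S')$. Together they imply that omitting insertions from a run can only shrink its states.

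**Lemma 4.8.** *Suppose that $(Q_{\mathrm{col}},D,U)$ has a sound and $k$-complete $r$-round scheme of cost at most $N$, where $N\ge1$ and $r\le n$. Then there is a separating circuit of size at most $5n^2N$ and depth at most $k(2r+2)+1$.*

*Proof.* Write $T_z$ for $T_{\mathrm{On}(z)}$. Fix an order of $Z$ that lists $Z_1$ first, then $Z_2$, and so on. The *run of* $O\subseteq Z$ inserts the colours of $O$ in this order. Starting from $S_0$, define

$$S_i=S_{i-1}\ \cup\bigcup_{z\in O\cap Z_i}T_z(S_{i-1})\qquad(i\in[k]).$$

By induction, $S_i$ is contained in the state of the run of $O$ after class $i$. If $O$ has exactly one colour in each class, then the two are equal. By Lemma 4.2, $k$-completeness and soundness, $\mathsf{ans}\in S_k$ holds for every input $O_\xi$ and for no input $O^\eta$.

It remains to compute $S_k$ by a circuit. For $z\in Z_i$, the set $S_{i-1}$ is contained in the state of the run of $Z$ just before $z$ is inserted. So a rule that fires in some round of $T_z(S_{i-1})$ also fires in the same round of that insertion in the run of $Z$. We therefore need only the at most $N$ firings of this one run, and the at most $N$ tokens of its last state. All other tokens are treated as false.

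Represent $S_0$ by constant gates. For each colour $z$, simulate each round of $T_z$ by two layers: a threshold gate for each relevant firing, and an OR gate for each token. Conjoin each resulting token with the input gate of $z$. One more layer of OR gates yields $S_i$.

Each class adds depth at most $2r+2$. The number of gates is at most $n+N+(k+1)N+n(r+1)N\le5n^2N$. ∎

*Proof of Theorem 4.1.* For item 1, let $b=3c+9$. This fixes $k$, and we let $w$ grow. We may assume $r\le n$. The circuit of Lemma 4.8 has size at most

$$5n^{c+2}<n^{c+3}\le m^{3w(c+3)}=m^{bw}.$$

Theorem 4.4 gives $k(2r+2)+1\ge2^w-1$, so $r\ge2^w/(4k)$ for large $w$. By (2), we have $w\le\log\log n$ and

$$2^w\ \ge\ \frac{\log n}{96\,b\,(\log\log n)^2}.$$

Thus $\varepsilon=1/(384bk)$ works.

For item 2, fix $r$ and let $b$ grow. Choose the least $w$ with $2^w>k(2r+2)+2$. Then $2^w=O(b^2)$, and (2) gives $\log n=O(b^3\log^2b)$. For a scheme of cost $N$, the circuit of Lemma 4.8 has depth less than $R$. Hence $5n^2N\ge m^{bw}\ge n^{b/3}$, and $N\ge n^{b/3-3}$. For large $b$, the exponent exceeds $(\log n)^{1/4}$. ∎

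## 5 Nearly Matching Upper Bounds

Neither part of Theorem 4.1 can be strengthened by much. The second construction below precomputes the effect of future insertions, in the manner of the squirrel technique of Zeume and Schwentick [22].

**Theorem 5.1.** *Let $Q$ be a core query.*

1. *$Q$ is monotonically maintainable in $O(\log n)$ rounds.*
2. *On every database, $Q$ has a correct one-round scheme of cost $n^{O(\log n)}$.*

*Proof.* By Proposition 2.1, we may assume that $Q$ is a piece-wise linear Datalog query. Process the strongly connected components of its predicate graph in topological order.

For each component, form a graph whose nodes are its ground atoms and a source. A ground rule gives an edge to its head from its recursive body atom, or from the source if it has none. The edge is present if the other body atoms hold, and these belong to earlier components. The derived atoms are those reachable from the source, and $O(\log n)$ Boolean matrix squarings find them.

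Thus $Q$ is computed by a circuit with input set $U$, polynomial size and depth $d=O(\log n)$. By adding copy gates, we may assume that the children of a gate of depth $j$ have depth $j-1$.

For item 1, take a token for each gate and store the true ones. After an insertion, add the token of the new input and re-evaluate one layer per round. No token has to be removed, since the circuit is monotone.

For item 2, take a token $[g,E]$ for each gate $g$ of depth $j$ and each $E\subseteq U$ with $|E|\le d-j$. The state is to contain $[g,E]$ exactly if $g$ is true on the facts inserted so far together with $E$. Choose $S_0$ accordingly, and let $\mathsf{ans}=[g_0,\emptyset]$ for the output gate $g_0$.

When $f$ is inserted, add all tokens $[f,E]$. In the same round, for each threshold gate $g$, derive $[g,E]$ if the children $g'$ with $[g',E\cup\{f\}]$ in the state satisfy the condition of $g$. This preserves the invariant. The number of tokens and rules is $n^{O(\log n)}$. ∎

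## 6 Maintainable Subclasses

We now determine which recursive rules of the simplest form cause the lower bound. Let $\varphi(x,y)$ be a constant-free CQ with two distinct output variables. Assume that it is *self-join-free*, that is, no predicate occurs twice, and that it does not mention Start, Goal or Reach. Obtain the core query $Q_\varphi$ from $Q_{\mathrm{col}}$ by replacing the recursive rule with

$$\mathrm{Reach}(x),\ \varphi(x,y)\ \to\ \mathrm{Reach}(y).$$

Paths and components of $\varphi$ refer to the graph in which two variables are adjacent if they occur in a common atom.

**Definition 6.1 (Switch).** An atom $A$ of $\varphi$ is a *switch* if some variable of $A$ is connected to $x$, and some path from $x$ to $y$ contains no variable of $A$. ∎

For example, the triangle $E(x,y),F(x,u),G(u,y)$ has no switch. In the square $E(x,y),F(x,u),G(u,v),H(v,y)$, the atom $G(u,v)$ is a switch.

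**Theorem 6.2.** *If $\varphi$ has no switch, then $Q_\varphi$ is monotonically maintainable in three rounds. Otherwise, it is not monotonically maintainable in $o(\log n/(\log\log n)^2)$ rounds.*

**The Case without a Switch.** We show that an insertion adds a Cartesian product to the view. Increments of this kind were studied in [7].

Write $\varphi=\varphi_0\wedge\psi$, where $\varphi_0$ consists of the components that contain $x$ or $y$. Store the database and the reflexive-transitive closure $T$ of the relation defined by $\varphi_0$.

Suppose that a fact $f$ with the predicate of an atom $A$ of $\varphi_0$ is inserted. Let $\Delta$ be the set of pairs $(\mu(x),\mu(y))$ for the matches $\mu$ of $\varphi_0$ with $\mu(A)=f$. All new pairs of the view are in $\Delta$.

Let $W$ be the set of variables reachable from $x$ by paths that contain no variable of $A$. Since $A$ is not a switch, $y\notin W$. Any two matches $\mu,\mu'$ that map $A$ to $f$ agree on the variables of $A$. An atom that meets $W$ has all its variables in $W$ or in $A$. Hence using $\mu$ on $W$ and $\mu'$ elsewhere gives another such match, and it yields the pair $(\mu(x),\mu'(y))$. So $\Delta$ is a Cartesian product.

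A path that uses several pairs of $\Delta$ can therefore be shortened to one that uses a single pair. The new closure is $T\cup(T\circ\Delta\circ T)$. The first round adds $f$, and the second computes this relation. The third derives $\mathsf{ans}$ if some node is in both Start and Goal, or if $\psi$ holds and $T$ links a Start node to a Goal node. The cost is polynomial.

**The Case with a Switch.** We use the following observation. Suppose that each database $D$ of Section 4.1 can be turned into a database $D'$ with between $n^{1/2}$ and $n^5$ constants, together with distinct facts $f_z\notin D'$ over $\mathrm{dom}(D')$, such that for all $O\subseteq Z$,

$$Q'\text{ holds in }D'\cup\{f_z:z\in O\}\quad\Longleftrightarrow\quad Q_{\mathrm{col}}\text{ holds in }D[O].\tag{3}$$

Then a correct scheme of polynomial cost for $Q'$ on $D'$ gives one for $(Q_{\mathrm{col}},D,U)$. So the round lower bound of Theorem 4.1 applies to $Q'$.

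Let $A$ be a switch. First replace each edge of $D$, of colour $z$, by a path of three edges with colours $*,z,*$. This preserves the answer. Afterwards, all edges leaving a given node have the same colour, and so do all edges entering it.

Call a variable *private* if it is not $x$, not $y$, and not in $A$. For an edge $e$ from $u$ to $v$ of colour $z$, let $\mu_e$ map $x$ to $u$, $y$ to $v$, the variables of $A$ to $z$, and the private variables to a new constant $e$. Let $f_z$ be the fact obtained from $A$ by replacing all its variables with $z$.

The database $D'$ consists of the Start- and Goal-facts, the fact $f_*$, and the facts $\mu_e(B)$ for all edges $e$ and all atoms $B\ne A$ of $\varphi$. It has $O(n^3)$ constants. These include all colours, because $A$ shares a variable with another atom. As there are at least $m^{2w}\ge n^{2/3}$ colours, the size requirement is met.

If the colour of $e$ is on, then $\mu_e$ is a match of $\varphi$. Conversely, let $\mu$ be any match. Since $\varphi$ is self-join-free, $\mu(A)=f_z$ for a colour $z$ that is on, and on each atom $B\ne A$ the match agrees with some $\mu_{e(B)}$. Atoms that share a private variable have the same edge $e(B)$.

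Follow a simple path from $x$ to $y$ that avoids the variables of $A$. Its inner variables are private, so some edge $e$ leads from $\mu(x)$ to $\mu(y)$. Next follow a shortest path from the variables of $A$ to $\{x,y\}$. Its inner variables are private too, so some edge of colour $z$ leaves $\mu(x)$ or enters $\mu(y)$. By the first step of the construction, $e$ has colour $z$ as well.

Thus $\varphi$ defines exactly the edges whose colours are on, and (3) holds for $Q'=Q_\varphi$. This proves Theorem 6.2. ∎

**Equally Labelled Paths.** The same observation applies to a query studied by Muñoz, Vortmeier and Zeume [15]. Given two directed graphs with edge labels in $\{0,1\}$, each with start and goal nodes, it asks whether they have start-to-goal paths that spell the same word. This is a linear Datalog query, and on acyclic graphs it is in Dyn-FO [15].

**Corollary 6.3.** *On general graphs, the existence of equally labelled paths is not monotonically maintainable in $o(\log n/(\log\log n)^2)$ rounds.*

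*Proof.* Give the colours, including $*$, distinct binary names of length $\lceil\log n\rceil$. The first graph is that of $D$, with each edge replaced by a path spelling its colour. The second graph has a root, which is its only start and goal node. For each colour $z$, it has a separate cycle through the root that spells $z$. For $z\ne*$, the last edge of this cycle is missing, and it serves as $f_z$. Walks from the root to itself spell exactly the sequences of colours that are on, so (3) holds. ∎

## 7 Future Work

The reduction from the space-efficient core to reachability does not carry over the monotone maintenance of reachability. At polynomial cost, such maintenance can need almost as many rounds as recomputation. Three problems remain.

1. Is $Q_{\mathrm{col}}$ in Dyn-FO? With negation or retraction, omitting insertions no longer has to shrink the state, so the proof of Lemma 4.8 does not apply.

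2. Can the factor $(\log\log n)^2$ be removed? For constantly many rounds, what is the right exponent of $n$ between $(\log n)^{1/4}$ and $\log n$?

3. Theorem 6.2 treats one recursive rule with a unary recursive predicate. A classification for several rules, higher arities and self-joins would tell an optimizer which core queries admit non-recursive monotone updates.

## References

[1] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.*, 2021.

[2] C. Barloy, F. Tschirbs, N. Vortmeier, T. Zeume. Algebraic characterizations of classes of regular languages in DynFO. arXiv:2601.18429, 2026.

[3] G. Berger, G. Gottlob, A. Pieris, E. Sallinger. The space-efficient core of Vadalog. *PODS*, 2019. arXiv:1809.05951.

[4] S. Datta, R. Kulkarni, A. Mukherjee, T. Schwentick, T. Zeume. Reachability is in DynFO. *J. ACM*, 2018.

[5] S. F. de Rezende, N. Fleming, D. A. Janett, J. Nordström, S. Pang. Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler–Leman. *STOC*, 2025.

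[6] G. Dong, J. Su. Arity bounds in first-order incremental evaluation and definition of polynomial time database queries. *J. Comput. Syst. Sci.*, 1998.

[7] G. Dong, J. Su, R. Topor. Nonrecursive incremental evaluation of Datalog queries. *Ann. Math. Artif. Intell.*, 1995.

[8] A. Garg, M. Göös, P. Kamath, D. Sokolov. Monotone circuit lower bounds from resolution. *STOC*, 2018.

[9] W. Gelade, M. Marquardt, T. Schwentick. The dynamic complexity of formal languages. *ACM Trans. Comput. Log.*, 2012.

[10] M. Göös, G. Maystre, K. Risse, D. Sokolov. Supercritical tradeoffs for monotone circuits. *STOC*, 2025.

[11] E. Grädel, S. Siebertz. Dynamic definability. *ICDT*, 2012.

[12] M. Karchmer, A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Math.*, 1990.

[13] S. Lovett, R. Meka, I. Mertz, T. Pitassi, J. Zhang. Lifting with sunflowers. *ITCS*, 2022.

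[14] P. B. Miltersen, S. Subramanian, J. S. Vitter, R. Tamassia. Complexity models for incremental computation. *Theor. Comput. Sci.*, 1994.

[15] P. Muñoz, N. Vortmeier, T. Zeume. Dynamic graph queries. *ICDT*, 2016. arXiv:1512.05511.

[16] S. Patnaik, N. Immerman. Dyn-FO: A parallel, dynamic complexity class. *J. Comput. Syst. Sci.*, 1997.

[17] A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Dokl. Akad. Nauk SSSR*, 1985.

[18] A. A. Razborov. A new kind of tradeoffs in propositional proof complexity. *J. ACM*, 2016.

[19] B. Rossman. The monotone complexity of $k$-clique on random graphs. *SIAM J. Comput.*, 2014.

[20] T. Schwentick, N. Vortmeier, T. Zeume. Dynamic complexity under definable changes. *ACM Trans. Database Syst.*, 2018.

[21] T. Zeume, T. Schwentick. On the quantifier-free dynamic complexity of reachability. *Inf. Comput.*, 2015.

[22] T. Zeume, T. Schwentick. Dynamic conjunctive queries. *J. Comput. Syst. Sci.*, 2017.
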